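# On distances that split into copula and margins: how large can the copula term be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To cluster assets described by several time series, one would like a divergence that is the sum of a term for the copulas and of terms for the margins. Marti, Nielsen, Donnat and Andler asked which divergences split in this way. We study this question under a requirement met by the classical divergences: adding the same independent noise to two assets must not move them apart. For general laws, under mild semicontinuity and boundedness assumptions, we first show that the copula term must vanish. For centred Gaussian laws it need not. With the Fisher-Rao distance on the margins, we characterize the admissible line elements and prove that there is a largest admissible distance between Gaussian copulas. It is given by a variational formula, which we solve for two variates. It lies between $2$ and $2\sqrt2$ times the geodesic Wasserstein distance on correlation matrices, and these are the best constants valid in all dimensions. Still for Gaussians, we find the exact weight that a Wasserstein copula term can take against each usual marginal divergence.

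**Keywords:** clustering; copula; decomposable divergence; Fisher-Rao distance; Wasserstein distance; monotone metric

## 1 Splitting a distance for clustering multivariate returns

An asset such as a credit default swap is quoted at $d\ge2$ maturities, so its returns follow a $d$-variate law. By Sklar's theorem [11], this law consists of a copula and $d$ margins, and a practitioner would like to know how much of the distance between two assets is due to each. Under the Canonical Maximum Likelihood hypothesis used in [4], which discards the effect of the marginal parameters on the copula density, Marti, Nielsen, Donnat and Andler [8, Sect. 3.2] write the Fisher-Rao metric as
$$ds^2=ds^2_{\rm copula}+\sum_{i=1}^d ds^2_{{\rm margin}\ i}.\tag{1}$$
Their discussion leaves two issues open:

(i) which divergences can be decomposed in this way?

(ii) which geometry should be used for the copula term? They observe that the Fisher-Rao distance isolates strongly correlated Gaussian copulas, whereas the Wasserstein distance gives more intuitive clusters.

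Issue (i) has been studied for particular divergences. The Kullback-Leibler divergence splits when the margins coincide [6], and in general it does so only with a copula term that depends on the margins [14]. The squared Wasserstein distance splits when the copulas coincide [3]. Fissler and Hoga [5] give a related obstruction for scoring rules: copulas are not elicitable. On the other hand, one can always add up a divergence for copulas and a divergence for margins, as in the product metrics on covariance matrices of [13]. Such a sum may behave badly.

**Example 1 (Noise creates distance).** Two Gaussian assets have two maturities each, with correlation $0.9999$. The variances are $1$ for the first asset and $2$ for the second. Add the squared Fisher-Rao distances between the margins and between the copulas, using the closed form of [8, Table 3]. The result is $0.48+0$. Now perturb every return by an independent quotation error of variance $0.01$. The correlations become $0.99$ and $0.9949$, and the result is $0.47+0.23=0.70$. The assets have become harder to distinguish, yet their distance has grown.

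We thus ask how large the copula term can be if this is forbidden. A *divergence* will be any nonnegative function of two laws that vanishes when they are equal. We identify a random vector with its law.

**Decomposable divergences.** $D$ is decomposable if there are divergences $\Delta$ on copulas and $m$ on univariate laws such that
$$D(X,X')=\Delta(C_X,C_{X'})+\sum_{i=1}^d m(X_i,X_i').$$
We do not require $\Delta$ and $m$ to be of the same type. As in (1), distances enter through their squares.

**Noise-monotone divergences.** $D$ is noise-monotone if $D(X+Z,X'+Z)\le D(X,X')$ whenever $Z$ is independent of $X$ and $X'$. The coordinates of $Z$ may depend on each other, as they do for a market factor.

This is Zolotarev's regularity property [16]. It holds for the three families considered in [8]: for information divergences by data processing, for Wasserstein distances by coupling, and for embeddings with a translation-invariant kernel by convexity.

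Section 2 shows that for general laws, under two mild assumptions, the two properties together force $\Delta=0$. Section 3 shows that for centred Gaussian laws they leave room for a copula term, and that the largest distance available for it is the Wasserstein distance up to universal constants. This connects issues (i) and (ii).

## 2 On the impossibility of splitting for general laws

We work here with compactly supported laws and noises that have a density. We make two assumptions.

- **(A1)** $\Delta$ is lower semicontinuous for the uniform convergence of copulas.
- **(A2)** If $\mu,\nu$ are univariate laws with the same finite support, then $m(\mu*\zeta,\nu*\zeta)$ stays bounded as $\zeta$ ranges over the compactly supported laws with a density.

Both hold for $f$-divergences [7], for Wasserstein distances, and for embeddings with a continuous translation-invariant kernel. In each case the bound in (A2) is $m(\mu,\nu)$.

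**Theorem 1 (The copula term vanishes).** *If a decomposable divergence on this class of laws is noise-monotone and satisfies (A1) and (A2), then $\Delta(C,C')=0$ for all copulas $C,C'$ with a density.*

*Proof.* We build a noise that is negligible for one asset and dominant for the other, and that costs almost nothing on the margins.

Fix $n\ge3$. Let $\mu$ be uniform on $\{0,\dots,n-1\}$ and let $\nu=(1-\frac1n)\delta_0+\frac1n\mu$. For $k\ge1$, let $\zeta_k$ be the law of $\sum_{j\ge k}n^{-j}\xi_j$, where the $\xi_j$ are independent and uniform on $[0,1]$. Its support lies in $[0,\frac32n^{-k}]\subset[0,\frac12]$. By (A2), the sequence $m_k=m(\mu*\zeta_k,\nu*\zeta_k)$ is bounded, so we can choose $k$ with $m_{k+1}-m_k\le1/n$.

Let $X$ and $X'$ both have copula $C$, with all margins equal to $\mu*\zeta_{k+1}$ and $\nu*\zeta_{k+1}$ respectively. Let $Z=n^{-k}U$, where $U$ has distribution function $C'$. Adding $Z$ changes $\zeta_{k+1}$ into $\zeta_k$ in every margin. Noise monotonicity therefore gives
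$$\Delta(C_{X+Z},C_{X'+Z})\le d\,(m_{k+1}-m_k)\le d/n.$$

Now let $n\to\infty$. The coordinates of $X$ and $X+Z$ have the same integer parts, each with law $\mu$. Hence $C_{X+Z}$ agrees with $C$ on the grid of mesh $1/n$. Copulas are $1$-Lipschitz in each variable [9], so $C_{X+Z}\to C$ uniformly.

With probability at least $1-d/n$, all coordinates of $n^kX'$ lie in $[0,\frac3{2n}]$. Hence $n^k(X'+Z)$ converges in law to $U$. Its marginal distribution functions converge uniformly, so its copula transform also converges in law to $U$. Thus $C_{X'+Z}\to C'$ uniformly, and (A1) concludes. ∎

So no combination of the classical divergences, with a nonzero copula term, is noise-monotone on general laws. The theorem does not extend to approximate decompositions.

**Example 2 (Kolmogorov distance).** For distribution functions $F,F'$ and $0<\lambda<1$, the distance $\lambda\|F-F'\|_\infty+\sum_i\|F_i-F_i'\|_\infty$ is noise-monotone. By the Lipschitz property of copulas, $\|F-F'\|_\infty$ and $\|C-C'\|_\infty$ differ by at most $\sum_i\|F_i-F'_i\|_\infty$. This distance is thus within factors $1\pm\lambda$ of the decomposable divergence $\lambda\|C-C'\|_\infty+\sum_i\|F_i-F_i'\|_\infty$.

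## 3 Beyond impossibility: toward the largest geometry of Gaussian copulas

We now turn to centred Gaussian laws and Gaussian noise, the setting in which [8] compares distances.

Selecting a geometry by monotonicity goes back to Čencov [2]. Petz [10] found the extremal monotone metrics for quantum channels. Our monotonicity condition is different, and the extremal problem comes from the splitting (1). We also borrow an idea from Willems' theory of dissipative systems [15], where the largest storage function is the least supply needed to reach a state. Here the copula term is the storage, and the supply is the divergence lost by the margins.

**Notations**

- $\mathcal S$ is the set of positive definite $d\times d$ matrices, and $\mathcal R\subset\mathcal S$ the set of those with unit diagonal.
- $\Sigma=\Lambda R\Lambda$, with $R\in\mathcal R$ and $\Lambda={\rm diag}(\sigma_1,\dots,\sigma_d)$, is the (copula, margins) representation of $\Sigma\in\mathcal S$.
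- $\mathcal H$ is the space of symmetric matrices with zero diagonal. It is tangent to $\mathcal R$, and is its own dual for the pairing ${\rm tr}(SH)$.
- $e_1,\dots,e_d$ is the canonical basis, and $\preceq$ is the positive semidefinite order.
- $W_2(R,R')$ is the Wasserstein distance between $\mathcal N(0,R)$ and $\mathcal N(0,R')$, as in [8].

We ask that the marginal divergence be finite and not depend on the choice of units. A decomposable divergence then reads
$$D(\Sigma,\Sigma')=\Delta(R,R')+\sum_{i=1}^d\psi\Big(\log\frac{\sigma_i}{\sigma_i'}\Big),\qquad\psi\ge0,\quad\psi(0)=0.\tag{2}$$
The squared Fisher-Rao distance on the margins corresponds to $\psi(x)=2x^2$. Noise monotonicity now means that
$$D(\Sigma+Q,\Sigma'+Q)\le D(\Sigma,\Sigma')\qquad\text{for all }Q\succeq0.$$

We use two known facts about $W_2$ [1, 12].

- **(W1)** $W_2^2(R,R')$ is the minimum of $\sum_i|v_i-w_i|^2$ over families $(v_i)$, $(w_i)$ in a common Euclidean space with Gram matrices $R$, $R'$. If $R$ and $R'$ commute, it equals ${\rm tr}\,(R^{1/2}-R'^{1/2})^2$.
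- **(W2)** On $\mathcal S$, $W_2$ is the geodesic distance of the Riemannian metric $|M|_\Sigma^2={\rm tr}(Y\Sigma Y)$, where $Y\Sigma+\Sigma Y=M$.

### 3.1 A first approach with the Wasserstein distance

**Theorem 2 (Exact weight of a Wasserstein copula term).** *Let $\psi$ be $C^1$, let $\kappa\ge0$, and take $\Delta=\kappa W_2^2$ in (2). In every dimension $d\ge2$, $D$ is noise-monotone if and only if*
$$\kappa\le k(x):=\frac{\psi'(x)}{2\tanh(x/2)}\qquad\text{for all }x\neq0.$$

*Proof.* Add the noise $tQ$. Put $x_i=\log(\sigma_i/\sigma_i')$ and $a_i=Q_{ii}(1/\sigma_i-1/\sigma_i')^2$. At $t=0$ we have $\dot x_i=\frac12Q_{ii}(\sigma_i^{-2}-\sigma_i'^{-2})$. Since $\tanh(x_i/2)=(\sigma_i-\sigma_i')/(\sigma_i+\sigma_i')$, the $i$th marginal term has derivative $-k(x_i)a_i$, read as $0$ when $x_i=0$.

Take optimal unit vectors $v_i,w_i$ in (W1), and vectors $z_i$ orthogonal to all of them with Gram matrix $Q$. Let $v_i(t)$ and $w_i(t)$ be the normalizations of $\sigma_iv_i+\sqrt t\,z_i$ and $\sigma_i'w_i+\sqrt t\,z_i$. Their Gram matrices are the new correlation matrices. With $\tan\phi_i=\sqrt{tQ_{ii}}/\sigma_i$ and $\tan\phi'_i=\sqrt{tQ_{ii}}/\sigma'_i$,
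$$|v_i(t)-w_i(t)|^2=\cos\phi_i\cos\phi_i'\,|v_i-w_i|^2+2-2\cos(\phi_i-\phi_i')\le|v_i-w_i|^2+ta_i.$$
So the upper right derivative of the continuous function $t\mapsto D(\Sigma+tQ,\Sigma'+tQ)$ at $0$ is at most $\sum_i(\kappa-k(x_i))a_i$. The same argument applies at every $t$, which proves sufficiency.

Conversely, noise monotonicity extends by continuity to singular matrices with positive diagonal. Let $u_\pm=(1,\pm1)^\top$ and take
$$\Sigma=\sigma^2u_+u_+^\top\oplus I,\qquad\Sigma'=\sigma'^2u_+u_+^\top\oplus I,\qquad Q=u_-u_-^\top\oplus0.$$
After adding $tQ$, the two correlation matrices commute. Their $2\times2$ blocks have eigenvalues $2\cos^2\phi_1,\,2\sin^2\phi_1$ and $2\cos^2\phi_1',\,2\sin^2\phi_1'$. Hence $W_2^2=4-4\cos(\phi_1-\phi_1')=2ta_1+o(t)$. The derivative of $D$ at $t=0$ is exactly $2(\kappa-k(x_1))a_1$, and $x_1\ne0$ is arbitrary. ∎

**Table 1.** Largest weight of $W_2^2$ against the divergences of [8, Table 3], used on the margins

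| Margins | $\psi(x)$ | $k(x)$ | Largest $\kappa$ |
|---|---|---|---|
| Fisher-Rao, squared | $2x^2$ | $2x/\tanh(x/2)$ | $4$ |
| Kullback-Leibler | $(e^{2x}-1-2x)/2$ | $(1+e^x)^2/2$ | $1/2$ |
| Jeffreys | $\cosh2x-1$ | $2\cosh x\,(1+\cosh x)$ | $4$ |
| Bhattacharyya | $\frac12\log\cosh x$ | $(1+\cosh x)/(4\cosh x)$ | $1/4$ |
| Hellinger, squared | $1-(\cosh x)^{-1/2}$ | $(1+\cosh x)/(4\cosh^{3/2}x)$ | $0$ |

In the last row, no other copula term would do better.

*Proposition 1.* If (2) is noise-monotone and $\psi'(x)\to0$ as $x\to+\infty$, then $\Delta=0$.

*Proof.* Fix $R,R'$ and choose $b>0$ with $(1+b)R'-bR\succ0$. For $a>b$, define $R_0,R_1$ by
$$aR_0+R_1=(1+a)R,\qquad bR_0+R_1=(1+b)R'.$$
They have unit diagonal, and they tend to $R$ and $(1+b)R'-bR$ as $a\to\infty$. So they belong to $\mathcal R$ for large $a$. Adding the noise $R_1$ to $aR_0$ and $bR_0$ gives
$$\Delta(R,R')\le d\Big[\psi\Big(\tfrac12\log\tfrac ab\Big)-\psi\Big(\tfrac12\log\tfrac{1+a}{1+b}\Big)\Big].$$
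Both arguments tend to $+\infty$ and their difference is bounded, so the right-hand side tends to $0$. ∎

### 3.2 How does noise move a difference from the margins to the copula?

To go beyond Wasserstein copula terms, we compute to first order how much difference between copulas can be produced for a given loss on the margins.

Suppose that $\Sigma=\Lambda R\Lambda$ moves with velocity $M$. Then $\log\sigma_i$ has velocity $M_{ii}/(2\Sigma_{ii})$. If $L$ is the diagonal matrix of these numbers, the *copula part* of $M$ is
$$K=\Lambda\dot R\Lambda=M-L\Sigma-\Sigma L\in\mathcal H.$$
The map $M\mapsto(K,(M_{ii})_i)$ is a linear bijection onto $\mathcal H\times\mathbb R^d$.

For $S\in\mathcal H$ and $\Sigma\succeq0$ with positive diagonal, define
$$b_i(\Sigma)=\frac{(S\Sigma)_{ii}}{\Sigma_{ii}},\qquad r_i(\Sigma)=\min_{\lambda\in\mathbb R}\,(Se_i-\lambda e_i)^\top\Sigma\,(Se_i-\lambda e_i).$$
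These are the slope and the residual variance in the regression of $(SX)_i$ on $X_i$, when $X$ has covariance $\Sigma$. We leave their dependence on $S$ implicit. The function $r_i$ is homogeneous of degree one, nondecreasing for $\preceq$, and zero when $\Sigma$ has rank one.

**Steps and chains.** A *step* goes from $\Sigma\in\mathcal S$ to $\Sigma^+=\Sigma+Q$, where $Q\succeq0$ has positive diagonal. A step leaves $M$ unchanged but alters its copula part. Since ${\rm tr}(SK)={\rm tr}(SM)-\sum_iM_{ii}b_i(\Sigma)$, the new copula part $K^+$ satisfies
$${\rm tr}(SK^+)={\rm tr}(SK)+\sum_iM_{ii}\big(b_i(\Sigma)-b_i(\Sigma^+)\big).\tag{3}$$
Meanwhile the squared Fisher-Rao speed of the margins, $\sum_iM_{ii}^2/(2\Sigma_{ii}^2)$, decreases by
$$\sum_ic_iM_{ii}^2,\qquad c_i=\tfrac12\big(\Sigma_{ii}^{-2}-(\Sigma^+_{ii})^{-2}\big)>0.\tag{4}$$
The *gain* of the step is the following quadratic form in $S$:
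$$G(S)=\sum_i\big(b_i(\Sigma^+)-b_i(\Sigma)\big)^2/c_i.$$
A *chain* is a finite sequence of consecutive steps, and its gain is the sum of their gains.

**Increasing paths.** An *increasing path* is a polygonal path $\Gamma$ in $\mathcal S$ with positive semidefinite velocity. We set
$$I_S(\Gamma)=\sum_i\int_\Gamma\Sigma_{ii}\,\mathrm dr_i(\Sigma)\ \ge0.$$

*Proposition 2.*

(a) The gain of a step is at most $I_S$ of the corresponding segment.

(b) If $0\prec\Sigma\prec\Sigma^+$, there is a chain from $\Sigma$ to $\Sigma^+$ whose gain is at least $\sum_i\Sigma_{ii}\big(r_i(\Sigma^+)-r_i(\Sigma)\big)$ for all $S$.

(c) Given an increasing path $\Gamma$, $S\in\mathcal H$ and $\varepsilon>0$, there is a chain of gain at least $I_S(\Gamma)-\varepsilon$ that ends where $\Gamma$ ends and starts within $\varepsilon$ of where $\Gamma$ starts.

*Proof.* Fix a step and an index $i$. Put $s=\Sigma_{ii}$, $q=Q_{ii}$ and $\beta=b_i(Q)-b_i(\Sigma)$. The quadratic that defines $r_i(\Sigma)$ equals $r_i(\Sigma)+s(\lambda-b_i(\Sigma))^2$, and likewise for $Q$. Adding them gives
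$$b_i(\Sigma+tQ)=b_i(\Sigma)+\frac{tq\beta}{s+tq},\qquad r_i(\Sigma+tQ)=r_i(\Sigma)+t\,r_i(Q)+\frac{stq\beta^2}{s+tq}.$$
So the $i$th term of the gain is $G_i=2s^2q\beta^2/(2s+q)$.

(a) The $i$th term of $I_S$ is at least $\int_0^1\frac{s^2q\beta^2}{s+tq}\,\mathrm dt=s^2\beta^2\log(1+q/s)$. This is at least $G_i$, because $\log(1+y)\ge2y/(2+y)$ for $y\ge0$.

(b) For a step of rank one we have $r_i(Q)=0$, so
$$G_i\ge\frac{s^2q\beta^2}{s+q}=s\big(r_i(\Sigma+Q)-r_i(\Sigma)\big).$$
Now write $\Sigma^+-\Sigma=\sum_jz_jz_j^\top$, where $z_j=(\Sigma^+-\Sigma)^{1/2}o_j$ and $(o_j)$ is an orthonormal basis. For a generic basis no $z_j$ has a zero entry, so the $z_jz_j^\top$ define $d$ steps of rank one. Sum the inequality over these steps, along which the diagonal entries and the $r_i$ do not decrease.

(c) Choose points $\Sigma_0,\dots,\Sigma_n$ along $\Gamma$, including its ends, whose lower Riemann–Stieltjes sum exceeds $I_S(\Gamma)-\varepsilon$. Replace $\Sigma_k$ by $\theta^{n-k}\Sigma_k$ with $\theta<1$ close to $1$. The inequality persists and the increments become positive definite. Apply (b) to each increment. ∎

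### 3.3 Which line elements are admissible?

Let $\|\cdot\|_R$ be a norm on $\mathcal H$ that depends continuously on $R$. Consider the following version of (1), with Fisher-Rao margins:
$$ds^2=\|\mathrm dR\|_R^2+\sum_i2(\mathrm d\log\sigma_i)^2.\tag{5}$$
The energy of a curve can be minimized separately in $R$ and in each $\sigma_i$. So the squared geodesic distance of (5) has the form (2), with $\psi(x)=2x^2$ and with $\sqrt\Delta$ the geodesic distance of $\|\cdot\|$ on $\mathcal R$. We call (5) *admissible* if this divergence is noise-monotone.

Extend the norms to $\mathcal S$ by $\|\Lambda H\Lambda\|_{\Lambda R\Lambda}=\|H\|_R$. Let $V(\Sigma,S)=\max_{\|K\|_\Sigma\le1}{\rm tr}(SK)^2$ be the squared dual norm.

**Theorem 3 (Admissible line elements).** *The line element (5) is admissible if and only if, for every $S\in\mathcal H$ and every increasing path $\Gamma$ from $\Sigma$ to $\Sigma^+$,*
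$$V(\Sigma^+,S)-V(\Sigma,S)\ge I_S(\Gamma).\tag{6}$$

*Proof.* For a continuous family of norms, a smooth map is $1$-Lipschitz for the geodesic distance if and only if its differential has norm at most $1$ everywhere. Apply this to $\Sigma\mapsto\Sigma+Q$. By continuity it suffices to consider $Q$ with positive diagonal. By (4), admissibility means that for every step and every $M$,
$$\|K^+\|^2_{\Sigma^+}\le\|K\|_\Sigma^2+\sum_ic_iM_{ii}^2.$$
In other words, the linear map $(K,(M_{ii})_i)\mapsto K^+$ is a contraction for these norms. This holds if and only if its adjoint is a contraction. By (3), the adjoint is $S\mapsto(S,(b_i(\Sigma)-b_i(\Sigma^+))_i)$. So admissibility is equivalent to
$$V(\Sigma,S)+G(S)\le V(\Sigma^+,S)\qquad\text{for all steps and all }S.$$
This follows from (6) by Proposition 2(a). It implies (6) by Proposition 2(c) and the continuity of $V$. ∎

### 3.4 From line elements to arbitrary divergences

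Condition (6) suggests defining
$$J(\Sigma,S)=\sup\{I_S(\Gamma):\ \Gamma\text{ an increasing path ending at }\Sigma\}.$$
By Proposition 2, $J(\Sigma,S)$ is also the supremum of the gains of the chains ending at $\Sigma$. We need three properties of $J$.

First, put $A(\Sigma,S)=\sum_i\Sigma_{ii}r_i(\Sigma)$, a positive definite quadratic form in $S\in\mathcal H$. Then
$$\tfrac12A(\Sigma,S)\le J(\Sigma,S)\le A(\Sigma,S).\tag{7}$$
The upper bound holds because the diagonal entries and the $r_i$ are nondecreasing along $\Gamma$. The lower bound comes from the paths $t\Sigma$, $\varepsilon\le t\le1$. In particular $\sqrt{J(\Sigma,\cdot)}$, which is a supremum of seminorms, is a norm.

Second, $J$ is nondecreasing and homogeneous of degree two in $\Sigma$. Thus $(1-\varepsilon)\Sigma\preceq\Sigma'\preceq(1+\varepsilon)\Sigma$ puts $J(\Sigma',S)$ within factors $(1\pm\varepsilon)^2$ of $J(\Sigma,S)$. So $J$ is continuous.

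Third, $J(\Lambda\Sigma\Lambda,\Lambda^{-1}S\Lambda^{-1})=J(\Sigma,S)$ for every positive diagonal $\Lambda$. Indeed, this substitution multiplies $\Sigma_{ii}$ by $\Lambda_{ii}^2$ and divides $r_i$ by $\Lambda_{ii}^2$.

**Distance $\delta_*$ between two Gaussian copulas.** We define $\delta_*$ as the geodesic distance on $\mathcal R$ for the norms
$$\|H\|_{*,R}=\max_{S\in\mathcal H\setminus\{0\}}\frac{{\rm tr}(SH)}{\sqrt{J(R,S)}}.$$

The Wasserstein norm has a similar expression. By (W2) and the Cauchy–Schwarz inequality, $|H|_R$ is the maximum of ${\rm tr}(SH)/\big(2\sqrt{{\rm tr}(SRS)}\big)$ over all nonzero symmetric $S$. For $H\in\mathcal H$, the diagonal of $S$ affects only the denominator. Optimizing over it gives
$$|H|_R=\max_{S\in\mathcal H\setminus\{0\}}\frac{{\rm tr}(SH)}{2\sqrt{A(R,S)}}.\tag{8}$$

We can now state the main result. It assumes no continuity or smoothness of $\Delta$.

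**Theorem 4 (The largest copula term).** *The divergence $\delta_*^2(R,R')+\sum_i2\log^2(\sigma_i/\sigma_i')$ is noise-monotone. Conversely, let (2) be any noise-monotone divergence with $\psi(x)=2\gamma x^2+o(x^2)$ as $x\to0$.*

*(a) For every $R\in\mathcal R$, $\ \limsup_{R'\to R}\Delta(R,R')/W_2^2(R,R')\le8\gamma$.*

*(b) If $\sqrt\Delta$ is finite, symmetric and satisfies the triangle inequality, then $\Delta\le\gamma\,\delta_*^2$ everywhere.*

*In particular, with Fisher-Rao margins, $\delta_*$ is the largest distance between Gaussian copulas that gives a noise-monotone decomposition.*

*Proof.* For the norms $\|\cdot\|_*$ we have $V=J$, by biduality and the third property above. Concatenating paths shows that $J$ satisfies (6), so the first claim follows from Theorem 3.

*A bound for each chain.* Fix a chain $\Sigma_0,\dots,\Sigma_n=R$ with increments $Q_k$ and coefficients $c_{ki}$ as in (4). Suppose that its gain $G$ is positive definite, and put $|H|_G=\max_S{\rm tr}(SH)/\sqrt{G(S)}$. We claim that
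$$\Delta(R,R+H)\le(\gamma+o(1))\,|H|_G^2\qquad\text{as }H\to0\text{ in }\mathcal H.\tag{9}$$

For small $\xi=(\xi_{ki})\in\mathbb R^{nd}$, build a second sequence starting from $\Sigma_0'=\Sigma_0$. At stage $k$, first rescale $\Sigma'_{k-1}$ so that its diagonal becomes $((\Sigma_{k-1})_{ii}+\xi_{ki})_i$, keeping its correlation matrix. Then add $Q_k$ to obtain $\Sigma_k'$. Let $\Phi(\xi)$ be the correlation matrix of $\Sigma_n'$. The map $\Phi$ is smooth near $0$, and $\Phi(0)=R$.

The copula term between the two sequences starts at $0$ and is unchanged by the rescalings. By noise monotonicity, adding $Q_k$ increases it by at most
$$\sum_i\Big[\psi\Big(-\tfrac12\log\big(1+\tfrac{\xi_{ki}}{(\Sigma_{k-1})_{ii}}\big)\Big)-\psi\Big(-\tfrac12\log\big(1+\tfrac{\xi_{ki}}{(\Sigma_k)_{ii}}\big)\Big)\Big].$$
Equip $\mathbb R^{nd}$ with the Euclidean norm $|\xi|_c^2=\sum_{k,i}c_{ki}\xi_{ki}^2$. Summing over $k$ and expanding $\psi$ gives
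$$\Delta(R,\Phi(\xi))\le(\gamma+o(1))\,|\xi|_c^2.$$

Next, apply (3) at each stage to the first-order variation of the second sequence. Rescalings preserve its copula part, so
$${\rm tr}\big(S\,\Phi'(0)\xi\big)=\sum_{k,i}\xi_{ki}\big(b_i(\Sigma_{k-1})-b_i(\Sigma_k)\big).$$
As a linear form in $\xi$, this has squared norm $G(S)$. Hence $\Phi'(0)$ maps the orthogonal complement of its kernel isometrically onto $(\mathcal H,|\cdot|_G)$. By the inverse function theorem on that complement, for every small $H$ there is $\xi$ with $\Phi(\xi)=R+H$ and $|\xi|_c=(1+o(1))|H|_G$. This proves (9).

*Proof of (a).* Apply Proposition 2(b) between consecutive terms of $\frac1n\Sigma,\frac2n\Sigma,\dots,\Sigma$, where $n\geq 2$. This gives a chain ending at any prescribed $\Sigma$ with
$$G(S)\ge\frac{n-1}{2n}A(\Sigma,S)\qquad\text{for all }S.\tag{10}$$
For $\Sigma=R$, (8) yields $|H|_G^2\le\frac{8n}{n-1}|H|_R^2$. By (W2), $W_2(R,R+H)=(1+o(1))|H|_R$. Now use (9) and let $n\to\infty$.

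*Proof of (b).* Fix $R_0$ and put $\varphi(R)=\sqrt{\Delta(R_0,R)}$. Then $|\varphi(R+H)-\varphi(R)|\le\sqrt{\Delta(R,R+H)}$. By (a), $\varphi$ is continuous with locally bounded Dini derivatives, so it is locally Lipschitz. By Rademacher's theorem it has a gradient $S\in\mathcal H$ at almost every $R$.

At such a point, (9) gives ${\rm tr}(SH)\le\sqrt\gamma\,|H|_G$ for all $H$, that is, $G(S)\le\gamma$. This holds for every chain ending at $R$ with positive definite gain. It then holds for every chain ending at $R$, since prefixing a chain of type (10) increases the gain and makes it positive definite. Hence
$$J(R,\nabla\varphi(R))\le\gamma\qquad\text{for almost every }R.$$

Finally, take a piecewise $C^1$ curve from $R_0$ to $R_1$ in $\mathcal R$, and mollify $\varphi$ at scale $\eta$ near this curve. Since $\sqrt J$ is a continuous family of norms, the mollified function satisfies $J(R,\nabla\varphi_\eta(R))\le\gamma+o(1)$ uniformly on the curve. Integrating along the curve and letting $\eta\to0$ shows that $\varphi(R_1)$ is at most $\sqrt\gamma$ times its length for $\|\cdot\|_*$. ∎

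### 3.5 The bivariate case

Let $d=2$ and identify $R$ with its correlation $\rho$. We can take $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, so that ${\rm tr}(S\,\mathrm dR)=2\,\mathrm d\rho$ and $r_i=\det\Sigma/\Sigma_{ii}$. With $p=\sigma_1\sigma_2$,
$$\sum_i\Sigma_{ii}\,\mathrm dr_i=2\,\mathrm d(\det\Sigma)-2\det\Sigma\,\frac{\mathrm dp}p.\tag{11}$$

**Theorem 5 (Two variates).** *We have $\delta_*(\rho,\rho')=|h(\rho)-h(\rho')|$, where*
$$h(\rho)={\rm sign}(\rho)\,\sqrt8\left(\sqrt{\log2}-\sqrt{\log\frac2{1+|\rho|}}\right).$$
*Moreover, for a positive $C^1$ function $g$, the copula term $g(\rho)\,\mathrm d\rho^2$ is admissible in (5) if and only if*
$$\frac2{g(\rho)(1+\rho)^2}+\log(1+\rho)\ \text{ is nonincreasing and }\ \frac2{g(\rho)(1-\rho)^2}+\log(1-\rho)\ \text{ is nondecreasing.}$$

*Proof.* We compute $J(R,S)$. By symmetry assume $\rho\ge0$, and put $\alpha=(1+\rho)/2$. Prolonging a path backwards by a segment to $0$ only increases $I_S$. So, for an upper bound, we may suppose that the path starts at $0$.

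Along the path we have $\Sigma\preceq R$, so
$$|\Sigma_{12}|\le\rho+\sqrt{(1-\Sigma_{11})(1-\Sigma_{22})}\le\rho+1-p=2\alpha-p.$$
Hence $\det\Sigma=p^2-\Sigma_{12}^2\ge4\alpha\max(p-\alpha,0)$. Since $p$ increases from $0$ to $1$, (11) gives
$$I_S\le8\alpha(1-\alpha)-8\alpha\int_\alpha^1\frac{p-\alpha}p\,\mathrm dp=8\alpha^2\log\frac1\alpha.$$
The segments $\alpha u_+u_+^\top+t\,u_-u_-^\top$, $\varepsilon\le t\le1-\alpha$, approach this value as $\varepsilon\to0$. Therefore
$$J(R,S)=8\alpha^2\log(1/\alpha),\qquad A(R,S)=8\alpha(1-\alpha).\tag{12}$$
It follows that $\|\mathrm dR\|_*=2|\mathrm d\rho|/\sqrt J=|\mathrm dh|$.

For the second claim, $V(\Sigma,S)=p^2v(\rho)$ with $v=4/g$. Condition (6) can be checked on derivatives, and by scaling only at $\Sigma=R$. In a direction $Q\succeq0$ of trace $2$ we have $\dot p=1$, and $\dot\rho=Q_{12}-\rho$ ranges over $[-1-\rho,1-\rho]$. By (11), the condition is
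$$2v+v'\dot\rho\ge2(1-\rho^2)-4\rho\dot\rho.$$
It is affine in $\dot\rho$, so only the two endpoints matter. They give $2v\mp(1\pm\rho)v'\ge2(1\pm\rho)^2$, which are the two monotonicity statements. ∎

As $\rho\to1$, the largest admissible line element is equivalent to $\mathrm d\rho^2/(1-\rho)$. The Fisher metric of the Gaussian copula is $(1+\rho^2)\,\mathrm d\rho^2/(1-\rho^2)^2$, which grows faster. The five divergences of Table 1, when applied to copulas, are all locally proportional to the Fisher metric. By Theorem 4(a), none of them can serve as the copula term, whatever its positive weight and whatever the twice differentiable $\psi$.

**Table 2.** Distances between the three Gaussian copulas compared in [8]

| Copula distance | $\rho=0.5$ vs $0.99$ | $\rho=0.99$ vs $0.9999$ | Noise-monotone with Fisher-Rao margins |
|---|---|---|---|
| Fisher-Rao, from [8] | 2.77 | 3.26 | no |
| $\delta_*$, the largest possible | 1.32 | 0.18 | yes |
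| $2W_2$ | 1.27 | 0.18 | yes |

### 3.6 How far is the largest distance from Wasserstein?

Let $\overline W$ be the geodesic distance of the norms $|\cdot|_R$ on $\mathcal R$, that is, the Wasserstein distance measured along paths of correlation matrices.

**Theorem 6 (Sharp comparison).** *In every dimension $d\ge2$,*
$$2\,\overline W\le\delta_*\le2\sqrt2\;\overline W,\qquad W_2\le\overline W\le\tfrac\pi2W_2.$$
*The constants $2$ and $2\sqrt2$, and the constant $8$ in Theorem 4(a), are the best ones valid in all dimensions.*

*Proof.* The bounds on $\delta_*$ follow from (7) and (8), and $W_2\le\overline W$ follows from (W2).

For the remaining inequality, move each optimal $v_i$ of (W1) to $w_i$ along a shortest great-circle arc, in unit time and at constant speed. Then $|\dot v_i|\le\frac\pi2|v_i-w_i|$. Let $f_1,\dots,f_d$ be new orthonormal directions, and let $R_t\in\mathcal R$ be the Gram matrix of the vectors $y_i=\sqrt{1-\varepsilon}\,v_i(t)+\sqrt\varepsilon f_i$. For symmetric $S$,
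$${\rm tr}(S\dot R_t)=2\sum_i\Big\langle\dot y_i,\sum_jS_{ij}y_j\Big\rangle\le2\Big(\sum_i|\dot v_i|^2\Big)^{1/2}\sqrt{{\rm tr}(SR_tS)}.$$
So this path has length at most $\frac\pi2W_2(R,R')$. Its ends tend to $R$ and $R'$ as $\varepsilon\to0$.

We turn to optimality. As $t\to0$, the ratios $\delta_*/\overline W$ and $\delta_*/W_2$ at $(R,R+tH)$ both tend to $\|H\|_{*,R}/|H|_R$. By duality, it is enough to show that $J/A$ comes arbitrarily close to $1$ and to $\frac12$. By (12), it tends to $1$ when $d=2$ and $\rho\to1$.

To approach $\frac12$ we use a correlation block model. Index $d=n(n-1)$ variates by the ordered pairs $i=(a,b)$ of distinct elements of $\{1,\dots,n\}$, and put $(a,b)$ in block $a$. Let $R$ have correlation $1-\frac1{2n}$ within blocks and $0$ between blocks. Write $i^*=(b,a)$, and let $S$ be the permutation matrix that exchanges $i$ and $i^*$. Then $r_i(R)=1$, so $A(R,S)=d$.

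Consider an increasing path ending at $R$, prolonged so that it starts at $0$. Apply (11) to each $2\times2$ submatrix indexed by $\{i,i^*\}$, whose determinant is $p^2-\Sigma_{ii^*}^2$. Since $|\Sigma_{ii^*}|\le\sigma_i$, we obtain
$$I_S=\frac d2+2\sum_i\int\Sigma_{ii^*}^2\,\frac{\mathrm d\sigma_i}{\sigma_i}\le\frac d2+2\sum_i\int|\Sigma_{ii^*}|\,\mathrm d\sigma_i.$$

Fix a block and one index $j$ in it. For every $i$ in this block, $\Sigma\preceq R$ gives $(e_i-e_j)^\top\Sigma(e_i-e_j)\le1/n$. Hence $|\sigma_i-\sigma_j|\le n^{-1/2}$ and $|\Sigma_{ii^*}-\Sigma_{ji^*}|\le n^{-1/2}$ along the path.

The entry $\Sigma_{ii^*}$ vanishes at both ends of the path. Its total variation is at most $1$, because $|\mathrm d\Sigma_{ii^*}|\le\frac12(\mathrm d\Sigma_{ii}+\mathrm d\Sigma_{i^*i^*})$. Integration by parts therefore gives
$$\int|\Sigma_{ii^*}|\,\mathrm d\sigma_i\le\int|\Sigma_{ii^*}|\,\mathrm d\sigma_j+n^{-1/2}\le\int|\Sigma_{ji^*}|\,\mathrm d\sigma_j+2n^{-1/2}.$$

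As $i$ runs over the block, the indices $i^*$ and $j$ all lie in different blocks. The corresponding principal submatrix of $\Sigma$ lies between $0$ and the identity, so its rows have norm at most $1$. Thus $\sum_i|\Sigma_{ji^*}|\le\sqrt n$, and the integrals of one block sum to at most $3\sqrt n$. Summing over the $n$ blocks gives
$$J(R,S)\le d/2+6n^{3/2},$$
so $J/A\to\frac12$ as $n\to\infty$. ∎

## 4 Discussion

We have determined how far a (copula, margins) decomposition can be carried if noise is not to create distance. For general laws satisfying (A1) and (A2), no copula term survives. For centred Gaussian laws with Fisher-Rao margins, the largest copula distance is $\delta_*$. The preference for Wasserstein geometry that [8] draws from examples thus has a structural counterpart: up to a factor $\sqrt2$, the distance $2\overline W$ is as large as the decomposition allows.

For the practitioner working with Gaussian models, the divergence
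$$4W_2^2(R,R')+\sum_i2\log^2(\sigma_i/\sigma_i')$$
is a convenient choice. It is explicit, insensitive to units and noise-monotone, and its weight $4$ cannot be raised.

Two questions remain. We have a closed form for $\delta_*$ only when $d=2$. We also do not know which families between the Gaussian one and the class of all laws still admit a nonzero copula term. Multivariate stable laws of a fixed index are heavy-tailed and closed under convolution, and would be a natural next case.
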